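# SHARP LIMITS FOR THE DETECTION OF SPATIAL CLUSTERS WITH DEPENDENT MARGINALS

Claude

*Autonomous unpublished manuscript*

Walther (2010) showed that the detection boundary for small rectangular clusters in the Bernoulli model has the constant 2 when the design has independent marginals. We determine how far this assumption can be relaxed. For each fixed dimension $d\ge2$, we find the exact worst-case constant over all designs whose copula density is bounded in $L^r$ and whose reciprocal copula density is bounded in $L^t$. If the copula density is only bounded above, the constant is $d$. If it is only bounded below, the constant is $2d-2+2/d$. In each class, one fixed design, arbitrarily close to independence in total variation, gives the lower bound for all cluster masses $s$ with $(\log N)^2/N\le s\to0$. A single scan statistic attains the boundary in all classes, and it runs in almost linear expected time on each class where the constant is still 2. We also determine, up to logarithmic factors, the worst-case size of an approximating set of boxes and the worst-case expected number of maximal empty boxes in each class.

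**1. Introduction and overview of results.** Let $X_1,\dots,X_N$ be independent locations in $\mathbf R^d$, $d\ge2$, drawn from a design $F$ with continuous marginals. Given the locations, the labels $Y_i$ are independent Bernoulli variables, with parameter $p$ if $X_i$ lies in an unknown axis-parallel box $R$ and with parameter $q$ otherwise. We test $H_0:p=q$ against $p>q$. Following Walther (2010), we measure the strength of a cluster with mass $s=F(R)$ by
$$D(s,p,q):=s(1-s)\frac{(p-q)^2}{p(1-q)}.$$

For independent marginals in the plane, Walther proved that the detection boundary for small clusters is $ND=2\log(1/s)$. His proof and his fast algorithm both rest on an approximation of the rectangles of mass about $s$ by $1/s$ rectangles, up to logarithmic factors. He remarks that the results extend to higher dimensions and to weakly dependent marginals, naming $\psi$-mixing as an example, and he defers general designs. This leaves open how weak the dependence has to be, and what is lost when it is stronger.

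Transforming each coordinate by its distribution function does not change the problem. So we assume throughout that $F$ is a copula, that is, a distribution on $[0,1]^d$ with uniform marginals. For $r\in[1,\infty]$, $t\in[0,\infty]$ and $A>1$, let $\mathcal F=\mathcal F(r,t,A)$ be the class of copulas with a density $f$ such that
$$\|f\|_r\le A\qquad\text{and}\qquad\|1/f\|_t\le A.$$
The second condition is dropped if $t=0$. For $(r,t)=(1,0)$ we admit all copulas, with or without a density. Set $\rho:=1/r$, $\theta:=1/(t+1)$,
$$\gamma:=d\,\frac{\rho+\theta-\rho\theta}{2-\rho},\qquad
\kappa:=\begin{cases}1,&\text{if }\gamma\le1,\\[2pt] \gamma,&\text{if }1<\gamma\le d-1+\theta,\\[2pt] 1+\dfrac{(d-1)(\gamma-1)}{\gamma-\theta},&\text{if }\gamma>d-1+\theta.\end{cases}\tag{1}$$
We show that the worst-case detection boundary over $\mathcal F$, for $(\log N)^2/N\le s\to0$, is
$$ND=2\kappa\log(1/s).$$
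The second-order precision is the same as in Walther's theorem. Here are some special cases.

| Assumption on $f$ | $(r,t)$ | Constant $2\kappa$ | In the plane |
|---|---|---|---|
| bounded above and below | $(\infty,\infty)$ | $2$ | $2$ |
| bounded above | $(\infty,0)$ | $d$ | $2$ |
| square integrable | $(2,0)$ | $4d/3$ | $8/3$ |
| bounded below | $(1,\infty)$ | $2d-2+2/d$ | $3$ |
| none | $(1,0)$ | $2d$ | $4$ |

The result has the following consequences.

- The constant 2 holds throughout $\mathcal F$ exactly when $\gamma\le1$. In the plane, for finite $r$ and $t$, this means $t(2r-3)\ge1$. For densities bounded below it means $r\ge(d+1)/2$.
- A bounded copula density is enough in the plane and in no higher dimension. For $d\ge3$, the condition $\|f-1\|_\infty\le c$ gives the constant 2 if $c<1$ and the constant $d$ if $c=1$.
- One cannot replace $\psi$-mixing by $\phi$-mixing. There are planar designs with arbitrarily small $\phi$-coefficients in both directions that require the constant 4, which is the worst possible.

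Earlier sharp results for boxes mostly concern lattices or white noise; see Arias-Castro, Donoho and Huo (2005), Sharpnack and Arias-Castro (2016) and Datta and Sen (2018). There the exponent corresponding to $\kappa$ is 1. Dümbgen and Spokoiny (2001) and Datta and Sen (2018) show how a bound on packing numbers yields critical values. The main task here is to find the packing exponent under dependence.

The closest geometric results count maximal empty boxes among $n$ points. The expected number is of order $n\log^{d-1}n$ for uniform points [Dumitrescu and Jiang (2013b)]. The worst case is of order $n^d$ [Naamad, Lee and Hsu (1984), Kaplan et al. (2008), Backer and Keil (2010), Dumitrescu and Jiang (2013a)]. Such counts yield packing bounds through the shallow packing lemma [Dutta, Ezra and Ghosh (2016)], so the geometric exponent $d$ for unrestricted designs is essentially known. Our examples are built from thickened copies of the staircases used in those worst-case constructions. The exponents between the two extremes, including $d/2$ for bounded densities, appear to be new.

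Below, $C$ denotes constants that depend only on $(d,r,t,A)$ and may change from line to line. We write $|B|$ for the volume of $B$. Boxes are closed unless stated otherwise.

**2. Approximating sets and the scan statistic.** Let $\mathcal R(s)$ be the set of boxes $R\subset[0,1]^d$ with $s/2<F(R)\le s$.

THEOREM 1. (a) *For every $F\in\mathcal F$, $s\in(0,1/2]$ and $\varepsilon\in(0,1)$, there is a family of at most*
$$Cs^{-\kappa}\bigl(\varepsilon^{-1}\log(2/s)\bigr)^C$$
*boxes such that each $R\in\mathcal R(s)$ contains a member $R'$ with $F(R\setminus R')\le\varepsilon F(R)$.*

(b) *There is a design $F^*\in\mathcal F$ with the following property for all sufficiently small $s$. If a family of measurable sets contains, for every box $R$ with $F^*(R)=s$, a member $R'$ with $F^*(R\triangle R')\le s/(2d)$, then it has at least $s^{-\kappa}(\log(1/s))^{-C}$ members. Moreover, $F^*$ has a density $f^*$, and all univariate marginals of $|f^*-1|$ are bounded by $A-1$.*

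In the plane, the $\phi$-coefficient of a copula is $\frac12\operatorname{ess\,sup}_x\int|f(x,y)-1|\,dy$. So both $\phi$-coefficients of $F^*$ are small when $A$ is close to 1, while $\kappa$ does not depend on $A$.

The family in part (a) depends on $F$. To obtain windows from the data, call an open box in $(0,1)^d$ *$(n,k)$-sparse* if it contains at most $k$ of $X_1,\dots,X_n$. Let $\mathcal M_{n,k}$ be the set of such boxes that are maximal under inclusion. Thus $\mathcal M_{n,0}$ is the set of maximal empty boxes.

COROLLARY 1. *For all $F\in\mathcal F$, $n\ge2$ and $k\ge0$,*
$$\mathbb E\,\#\mathcal M_{n,k}\le Cn^\kappa(k+\log(en))^C.$$
*Under $F^*$, we have $\mathbb E\,\#\mathcal M_{n,0}\ge n^\kappa(\log n)^{-C}$ for all sufficiently large $n$.*

We use one block of windows for each pair of integers $\ell\ge v\ge1$ with $2^\ell\le N$ and $2^v\le\log N$. The block $\mathcal W_{\ell,v}$ consists of the bounding boxes of the nonempty subsets of $\{X_1,\dots,X_{2^\ell}\}$ that lie in a member of $\mathcal M_{2^\ell,2^v}$. A bounding box is determined by at most $2d$ points, so
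$$\#\mathcal W_{\ell,v}\le2^{2dv}\,\#\mathcal M_{2^\ell,2^v}.\tag{2}$$

On each window we evaluate the statistic of Kulldorff (1997). Suppose that $W$ contains $n$ of the $N$ locations. Let $\hat p$, $\hat q$ and $\bar p$ be the average labels in $W$, outside $W$ and overall. With $\mathrm{kl}(x,y):=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, set
$$T(W):=n\,\mathrm{kl}(\hat p,\bar p)+(N-n)\,\mathrm{kl}(\hat q,\bar p)$$
if $n<N$ and $\hat p>\hat q$, and set $T(W):=0$ otherwise. Fix $\alpha\in(0,1)$. We call $W\in\mathcal W_{\ell,v}$ significant if $T(W)>c_{\ell,v}$, where $c_{\ell,v}$ is the positive solution of
$$4(1+c)e^{-c}=\frac{\alpha}{\ell^2(\ell+1)\,\#\mathcal W_{\ell,v}}.\tag{3}$$
The test rejects if some window is significant. This is a weighted Bonferroni calibration over blocks, as in Walther and Perry (2022). It adapts to the design through the observed block sizes. It needs only the labels and the coordinatewise ranks of the locations, and it does not involve $F$, $r$, $t$ or $A$.

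**3. Optimality.** We write $\mathbb P_N$ for probabilities under the design, box and success probabilities specified at sample size $N$.

THEOREM 2. (a) *The test above has level $\alpha$ for every $N$ and every design. Let $F^N\in\mathcal F$, let $R_N$ be boxes with $0<s_N:=F^N(R_N)\le1/8$, and let $p_N>q_N$. If*
$$ND(s_N,p_N,q_N)\ge(2\kappa+\varepsilon_N)\log\frac1{s_N}\qquad\text{and}\qquad\varepsilon_N\sqrt{\log\frac1{s_N}}\to\infty,$$
*then $\mathbb P_N(\text{some window }W\subset R_N\text{ is significant})\to1$.*

(b) *Let the design be $F^*$. Let $(\log N)^2/N\le s_N\to0$, and let $\varepsilon_N\in(0,2\kappa)$ satisfy $\varepsilon_N\sqrt{\log(1/s_N)}\to\infty$. Let $\phi_N$ be any tests with asymptotic level $\alpha$ at $p=q=1/2$. Then there are, for large $N$, boxes $R_N$ with $F^*(R_N)=s_N$ and parameters $p_N>q_N=1/2$ such that*
$$ND(s_N,p_N,q_N)=(2\kappa-\varepsilon_N)\log\frac1{s_N}\qquad\text{and}\qquad\limsup_N\mathbb P_N(\phi_N\text{ rejects})\le\alpha.$$

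The tests in part (b) may use the design, the mass of the cluster and both success probabilities. Hence the factor $\kappa$ is due to the geometry of the design, and knowing the design does not remove it. The result is a worst-case statement, and an individual design in $\mathcal F$ can have a smaller constant. Dependence has no such effect on large clusters: if $\liminf s_N>0$, part (a) requires only $ND\to\infty$.

*The source of the exponent.* Consider bounded densities. Pair the $2d$ faces of a box so that the two faces in each pair are perpendicular. Where the two faces of a pair meet, place a staircase of $m$ cells. Each cell has width about $1/m$ in two coordinates and width about 1 in the others. Make the density nearly zero around the staircases. A box can then contain any one cell from each staircase and almost no other mass. A bounded density permits cells of mass $s/d$ when $m\approx s^{-1/2}$. This gives about $s^{-d/2}$ substantially different boxes. A bound on $\|1/f\|_t$ limits the volume of the nearly empty region, and uniform marginals limit the mass that fits into one small cube. The third case of (1) occurs when the staircases must be spread over many cubes.

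*Why no other arrangement is worse.* Write the position of each face in binary and discard the digits that carry little mass. Each face then rests on a dyadic cell of mass roughly $s$ or more. If the density is bounded, this cell involves at most about $\log_2(1/s)$ digits, counting those of the face itself. Moreover, the face is nearly determined by the other digits involved. Recovering the faces in a random order shows that one needs to store only a quarter of the total of $2d\log_2(1/s)$ digits. This gives the exponent $d/2$. Random orders are used in a similar way in the proof of the Caro–Wei inequality [Alon and Spencer (2008)] and for locally recoverable codes [Tamo, Barg and Frolov (2016)]. For unbounded densities, we combine this count with a version of the upper bound theorem for polytopes.

**4. Algorithm.** A range tree for $N$ points is built in $O(N\log^dN)$ steps. It returns the number of points and the sum of their labels in a box in $O(\log^dN)$ steps, and it lists these points in additional time proportional to their number [Bentley (1980)]. The windows are found by repeatedly doubling the sample.

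1. Build range trees for all $N$ locations and, for each $\ell$, for the first $2^\ell$ locations.
2. For each $k=2^v\le\log N$, start from $\mathcal M_{k,k}=\{(0,1)^d\}$. While $2n\le N$, obtain $\mathcal M_{2n,k}$ from $\mathcal M_{n,k}$ as follows.
   - For each $B\in\mathcal M_{n,k}$, list those of $X_1,\dots,X_{2n}$ that lie in $B$.
   - Form all open boxes in $B$ for which each endpoint is either the corresponding endpoint of $B$ or the corresponding coordinate of a listed location.
   - Keep the maximal $(2n,k)$-sparse boxes among these, and remove duplicates.
3. Form the blocks $\mathcal W_{\ell,v}$, evaluate $T$ on them, and compare with (3).

PROPOSITION 1. *For $F\in\mathcal F$, the expected number of steps is $O(N^\kappa\log^CN)$.*

Thus the constant 2 and an almost linear running time are obtained together whenever $\gamma\le1$. For $\gamma>1$, Theorem 1(b) excludes approximating sets of size nearly $1/s$. It does not bound the running time of tests that work without such a set.

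**5. Proofs.** We use the identity
$$\kappa=\max_{0\le w\le1}\bigl[1-w+\min(\gamma w,\ d-1+\theta w)\bigr].\tag{4}$$
The maximum is attained at $w=0$ if $\gamma\le1$. Otherwise the first branch increases in $w$ and the second does not, so it is attained at $w=\min\{1,(d-1)/(\gamma-\theta)\}$. Note also that $\gamma\le d$.

The first lemma adapts the argument of Seidel (1995) for the upper bound theorem. It also uses the sampling method of Clarkson and Shor (1989) and the exponential embedding of Bayer, Peeva and Sturmfels (1998). Inequalities between vectors are coordinatewise.

LEMMA 1. *Let $P_1,\dots,P_b\subset\mathbf R^b$ have $m_1,\dots,m_b$ elements, and let $K\ge1$. Consider the vectors $z\in\mathbf R^b$ such that, for every $i$, the set $\{y\in P_i:y\le z\}$ has at most $K$ elements and contains a point with $y_i=z_i$. There are at most $2(4bK)^b\prod_im_i^{1/2}$ such vectors.*

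PROOF. Treat points from different $P_i$ as distinct. Rank all points in each coordinate, breaking ties in coordinate $i$ so that the points of $P_i$ come last. Write $\hat y$ for the vector of ranks of $y$.

Given $z$, let $y^i$ have the largest $i$th rank among all points $y\le z$. Then $y^i\in P_i$ and $y^i_i=z_i$, so the tuple $(y^1,\dots,y^b)$ determines $z$. Put $\hat z_i:=\hat y^i_i$. We have $\hat y^j_i<\hat z_i$ for $j\ne i$. At most $bK$ points satisfy $\hat y\le\hat z$, since this implies $y\le z$.

Retain each point independently with probability $1/(2bK)$. Call the tuple *clean* if its points are retained and no other point with $\hat y\le\hat z$ is retained. This has probability at least $\frac12(2bK)^{-b}$. It therefore suffices to show that there are never more than $2^b\prod_im_i^{1/2}$ clean tuples.

Let $e(y):=(\beta^{\hat y_1},\dots,\beta^{\hat y_b})$, where $\beta>2$ is large, and let
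$$G:=\{x\in\mathbf R^b:\langle x,e(y)\rangle\ge1\text{ for all retained }y\}.$$
For a clean tuple, the matrix $(\beta^{\hat y^i_j-\hat z_j})_{i,j}$ has unit diagonal, and its other entries lie in $(0,1/\beta]$. So for large $\beta$ the equations $\langle x,e(y^i)\rangle=1$, $i\le b$, have a unique solution $x$, and $x_j\ge\beta^{-\hat z_j}/2$ for all $j$. Any other retained point has $\hat y_j\ge\hat z_j+1$ for some $j$, whence $\langle x,e(y)\rangle\ge\beta/2>1$. Thus $x\in G$, and the constraints that are tight at $x$ identify the tuple.

Fix a vector $g$ that is not in the span of any $b-1$ of the $e(y)$. Write $g=\sum_i\mu_ie(y^i)$, so that all $\mu_i\ne0$, and let $S:=\{i:\mu_i<0\}$. For $x'\in G$,
$$\langle x'-x,g\rangle=\sum_i\mu_i\bigl(\langle x',e(y^i)\rangle-1\bigr).$$
Hence $x$ is the unique minimizer of $\langle\cdot,g\rangle$ on the face of $G$ where the constraints of $(y^i)_{i\in S}$ are tight. It is also the unique maximizer on the face where those of $(y^i)_{i\notin S}$ are tight. Given $S$, either subtuple therefore determines the tuple. So at most
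$$\min\Bigl(\prod_{i\in S}m_i,\ \prod_{i\notin S}m_i\Bigr)\le\prod_im_i^{1/2}$$
clean tuples have a given $S$. Summing over $S$ proves the lemma. □

PROOF OF THEOREM 1(a). Set
$$L:=\Bigl\lceil\log_2\frac{16d}{\varepsilon s}\Bigr\rceil,\qquad K:=\frac{4(2L)^d}{\varepsilon},\qquad\eta:=\frac sK.$$
In this proof, $x\lesssim y$ means $x\le K^Cy$. We construct a box $R'$ for each $R\in\mathcal R(s)$ and show that the number of distinct outcomes is $\lesssim s^{-\kappa}$. We put $f=0$ outside the unit cube, and for $r=1$ we read $\|f1_E\|_r$ as $F(E)$.

*Step 1: Construction of $R'$.* Let $R=\prod_j[x_j,y_j]\in\mathcal R(s)$. Its sides are longer than $s/2$, because the marginals are uniform. Let $H_j$ be the power of 2 with $H_j/2\le y_j-x_j<H_j$, and choose a multiple $c_j$ of $H_j/2$ in $[x_j,y_j]$. We call $E:=\prod_j[c_j-H_j,c_j+H_j]\supset R$ the *frame* of $R$. There are at most $L^d$ possible vectors $H$. For a fixed $H$, every point outside finitely many coordinate hyperplanes lies in at most $4^d$ frames. Also, $V:=\prod_jH_j\le2^d|R|$.

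Index the faces by $i\in\{\pm1,\dots,\pm d\}$, and put
$$\xi_{\pm j}(x):=\pm(x_j-c_j)/H_j,\qquad B(z):=\{x:\xi_i(x)\le z_i\text{ for all }i\}.$$
Then $R=B(z)$ for some $z\in[0,1)^{2d}$. Truncate every $z_i$ after $L$ binary digits. This loses mass at most $4d\,2^{-L}\le\varepsilon s/4$.

A *cell* of $E$ is a set
$$\{x:(u_i-1)2^{-a_i}\le\xi_i(x)\le u_i2^{-a_i}\text{ for }i\in\sigma\}.$$
Here $\sigma$ contains exactly one of $j$ and $-j$ for each $j$, and $1\le a_i\le L$ and $1\le u_i\le2^{a_i}$ are integers. Put $a_i:=0$ for $i\notin\sigma$, and call the vector $a$ the *kind* of the cell. Cells of one kind have disjoint interiors and volume $V2^{-|a|}$, where $|a|:=\sum_ia_i$. A cell is *heavy* if its mass exceeds $\eta$. A box of mass at most $s$ contains at most $K$ heavy cells of any one kind.

Suppose that the $a_i$th digit of $z_i$ is 1 for every $i\in\sigma$. Then we write $Q(z,a)$ for the cell of kind $a$ with $u_i=\lfloor2^{a_i}z_i\rfloor$. By the binary expansions of the $z_i$, these cells partition $B(z)$ up to a null set. There are at most $(2L)^d$ of them, so those that are not heavy have total mass at most $\varepsilon s/4$. In particular, at least one is heavy.

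Now truncate each $z_i$ once more, after the largest position $a_i$ that occurs in a heavy cell $Q(z,a)$. Denote the result again by $z$, and put $R':=B(z)$. The heavy cells are unchanged. Hence $R'\subset R$ and $F(R\setminus R')\le\varepsilon s/2\le\varepsilon F(R)$.

Let $I:=\{i:z_i>0\}$. For each $i\in I$, choose a heavy cell $Q_i=Q(z,a^i)$ such that $a^i_i$ is the position of the last 1 in $z_i$. Then $a^i_j\le a^j_j$ for $j\in I$, and $a^i_j=0$ for $j\notin I$. We call $(I,(a^i)_{i\in I})$ the *type* of $z$. There are at most $(L+1)^{4d^2}\lesssim1$ types.

From now on, fix $H$ and the type. Let $n_E$ be the number of vectors $z$ of this type that arise in the frame $E$. We must show that $\sum_En_E\lesssim s^{-\kappa}$.

*Step 2: Counting digits.* We claim that
$$n_E\le K^{2d}\prod_{i\in I}2^{|a^i|/4}.\tag{5}$$
The *column* of $Q_i$ consists of the cells of kind $a^i$ that have the same $u_j$ as $Q_i$ for all $j\ne i$, ordered by $u_i$. The cells of the column up to $Q_i$ lie in $B(z)$. So the rank of $Q_i$ among the heavy cells of its column is at most $K$.

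Take a linear order $\prec$ on $I$, and let $e_j:=\max\{a^i_j:i\prec j\}$, with $\max\varnothing:=0$. Record the first $e_j$ digits of each $z_j$ and the rank of each $Q_i$. This record determines $z$. Indeed, suppose that $z_j$ has been recovered for all $j\prec i$. For $j\succ i$, we know the first $e_j\ge a^i_j$ digits of $z_j$. So we know the column of $Q_i$. Its rank identifies $Q_i$, and the outer face of $Q_i$ gives $z_i$. Consequently $n_E\le K^{2d}2^{\sum_je_j}$ for every order.

Choose the order uniformly at random. For $1\le b\le a^j_j$, let $k_{jb}:=\#\{i\ne j:a^i_j\ge b\}$. The event $e_j\ge b$ occurs unless $j$ precedes all of these $k_{jb}$ indices. Hence
$$\mathbb P(e_j\ge b)=\frac{k_{jb}}{k_{jb}+1}\le\frac{k_{jb}+1}4.$$
Since $e_j\le a^j_j$, summing over $b$ gives $\mathbb Ee_j\le\frac14\sum_{i\in I}a^i_j$. So some order satisfies $\sum_je_j\le\frac14\sum_i|a^i|$, which proves (5).

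*Step 3: Counting heavy cells.* Suppose that $n_E>0$, and let $m_i\ge1$ be the number of heavy cells of kind $a^i$ in $E$. Represent each such cell $Q$ by the point $y(Q):=(\max_Q\xi_j)_{j\in I}$, and let $P_i$ be the set of these points. For $j\notin I$ we have $\xi_j\le0$ on $Q$. So $Q\subset B(z)$ if and only if $y(Q)\le(z_j)_{j\in I}$. Also, $y(Q_i)_i=z_i$. Lemma 1 gives
$$n_E\lesssim\prod_{i\in I}m_i^{1/2}.\tag{6}$$

Hölder's inequality on the union of the heavy cells of kind $a^i$ gives $m_i\eta\le\|f1_E\|_r(m_iV2^{-|a^i|})^{1-\rho}$. Therefore
$$1\le m_i^\rho\,2^{(1-\rho)|a^i|}\le\|f1_E\|_rV^{1-\rho}/\eta.$$
Raise (5) to the power $4(1-\rho)$ and (6) to the power $2\rho$, and multiply. Since $\#I\le2d$, we obtain
$$n_E\lesssim\bigl(\|f1_E\|_rV^{1-\rho}/s\bigr)^{d/(2-\rho)}.\tag{7}$$
The uniform marginals give $\eta\le m_i\eta\le F(E)\le2\min_jH_j\le2V^{1/d}$. So (6) also implies
$$n_E\lesssim Vs^{-d}.\tag{8}$$

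*Step 4: Summing over frames.* List the positive values of $n_E$ as $n_{(1)}\ge n_{(2)}\ge\cdots$. Consider the first $M$ frames, and put $\mu:=Ms$. Each of them contains a box from $\mathcal R(s)$ of volume at least $2^{-d}V$. The bounded overlap of the frames has three consequences:

- $\mu\le2\cdot4^d$.
- One of the $M$ frames satisfies $\|f1_E\|_r\le A(4^d/M)^\rho$.
- The union $U$ of the $M$ boxes has $|U|\ge8^{-d}MV$, while $F(U)\le\mu$.

For $0<t<\infty$, Hölder's inequality gives
$$|U|\le F(U)^{1-\theta}\Bigl(\int_{[0,1]^d}f^{-t}\Bigr)^\theta\le(AF(U))^{1-\theta}.$$
The final bound also holds for $t=0$ and $t=\infty$. Hence $V\le Cs\mu^{-\theta}$. Applying (7) and (8) to the frame with small $\|f1_E\|_r$, we find
$$n_{(M)}\lesssim\min\bigl(\mu^{-\gamma},\ s^{1-d}\mu^{-\theta}\bigr).$$
Write $\min(\mu,1)=s^w$ with $w\in[0,1]$. Then $M\le Cs^{w-1}$, and (4) gives $Mn_{(M)}\lesssim s^{-\kappa}$. Finally,
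$$\sum_En_E\lesssim s^{-\kappa}\sum_{M\le C/s}\frac1M\lesssim s^{-\kappa}.\qquad\square$$

All of the lower bounds use the following design.

LEMMA 2. *There is $F^*\in\mathcal F$, with all univariate marginals of $|f^*-1|$ bounded by $A-1$, such that the following holds for all sufficiently small $s$ and $\lambda:=\log(1/s)$. There are integers $M,m\ge1$ with $Mm^d\ge s^{-\kappa}\lambda^{-C}$, and disjoint sets $S_{a,j,u}$, $a\le M$, $j\le d$, $u\le m$, with*
$$(1-\lambda^{-2})s/d\le F^*(S_{a,j,u})\le s/d.$$
*For every $a$ and every $\mathbf u\in\{1,\dots,m\}^d$, the set $U_{a,\mathbf u}:=\bigcup_jS_{a,j,u_j}$ lies in a box $R_{a,\mathbf u}$ of mass $s$.*

PROOF. If $\gamma\le1$, take $f^*=1$, $m=1$ and $M=\lfloor1/s\rfloor$ disjoint slabs of width $s$, each cut into $d$ equal parts. So let $\gamma>1$, and put $w:=\min\{1,(d-1)/(\gamma-\theta)\}>0$. Then
$$\kappa=1-w+\gamma w,\qquad\gamma w\le d-1+\theta w.\tag{9}$$

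*One scale.* Let $k_0$ be large; the constants below do not depend on it. For $k\ge k_0$, choose disjoint intervals $I_k\subset[0,1/2]$ of length $k^{-2}$. Put $s_k:=\exp(-k^{1/3})$ and, suppressing the index $k$,
$$M:=\lceil s_k^{w-1}\rceil,\qquad m:=\lfloor k^{-3d-2}s_k^{-\gamma w/d}\rfloor,\qquad n:=\lceil ks_k^{-(1-\theta w)/d}\rceil,\qquad\varphi:=s_k^{\theta w}.$$
Then $m\ge1$ and $M\le n^d$. Divide $I_k^d$ into $n^d$ cubes of side $\delta:=k^{-2}/n$. Their volume $V=\delta^d$ satisfies
$$2^{-d}k^{-3d}s_k^{1-\theta w}\le V\le k^{-3d}s_k^{1-\theta w}.\tag{10}$$
Index the cubes by $(\mathbf Z/n\mathbf Z)^d$, and select $M$ of them by filling the cosets of the diagonal subgroup one after another. Each layer of cubes perpendicular to an axis then contains at most $\lceil M/n\rceil$ selected cubes.

Rescale the $a$th selected cube to $[-2,2]^d$, and take coordinate indices modulo $d$. With $J_u:=((u-1)/m,u/m)$, define
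$$S_{a,j,u}:=\{x:\ x_j\in1+J_u,\ \ x_{j+1}\in-2+J_u,\ \ |x_i|<1\text{ for }i\ne j,j+1\}.$$
These sets are disjoint, and each has volume $2^{-d-2}V/m^2$ on the original scale. The box
$$\prod_{j=1}^d\bigl[-2+(u_{j-1}-1)/m,\ 1+u_j/m\bigr]\tag{11}$$
contains $S_{a,j,u_j}$ for every $j$ and meets none of the other sets.

Let $h:=2^{d+2}s_km^2/(dV)$, which is at least $\varphi$ by (10). Define a function $g$ on $[0,1]^d$, for all $k\ge k_0$ at once, by letting $1+g$ equal $h$ on the sets $S_{a,j,u}$, equal $\varphi$ on the rest of the selected cubes, and equal 1 elsewhere. Under the density $1+g$, each $S_{a,j,u}$ has mass $s_k/d$. Each box (11) has mass at most $s_k+\varphi V\le(1+1/k)s_k$.

*Three estimates.* Let $G_k$ equal $h$ on the sets $S_{a,j,u}$ of scale $k$ and vanish elsewhere. It has integral $Mms_k$, and its support has volume $d2^{-d-2}MV/m$. Hence
$$\|G_k\|_r\le CM^\rho m^{2-\rho}s_kV^{\rho-1}\le Ck^{-2}.\tag{12}$$
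Here the powers of $s_k$ cancel, since
$$\rho(w-1)-w(\rho+\theta-\rho\theta)+1+(\rho-1)(1-\theta w)=0.$$
For $0<t<\infty$, the integral of $(1+g)^{-t}$ over the selected cubes of scale $k$ is at most
$$MV\varphi^{-t}\le2k^{-3d}s_k^{w(1-\theta-t\theta)}=2k^{-3d}.\tag{13}$$
One selected cube contributes at most $Cms_k/\delta$ to a univariate marginal of $G_k$. Indeed, for fixed $j$, the projections of the $m$ sets $S_{a,j,u}$ on an axis either are disjoint intervals of length $\delta/(4m)$ or all equal one interval of length $\delta/2$. So the marginals of $G_k$ are bounded by
$$C\lceil M/n\rceil ms_k/\delta\le Ck^2(M+n)ms_k\le Ck^{1-3d}\bigl(s_k^{w(1-\gamma/d)}+s_k^{(d-1+\theta w-\gamma w)/d}\bigr)\le Ck^{-2},$$
by $\gamma\le d$ and (9). Since $|g|\le\sum_k(G_k+1_{I_k^d})$ and the $I_k$ are disjoint, all univariate marginals of $|g|$ are bounded by $Ck_0^{-2}$.

*Restoring the marginals.* Let $g_j$ be the $j$th marginal of $g$, let $\chi:=2\cdot1_{(1/2,1]}$, and put
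$$f^*(x):=1+g(x)-\sum_jg_j(x_j)\prod_{i\ne j}\chi(x_i)+(d-1)\Bigl(\int g\Bigr)\prod_i\chi(x_i).$$
Integration shows that $f^*$ has uniform marginals. The last two terms are bounded by $Ck_0^{-2}$, and they vanish on $[0,1/2]^d$, which contains the support of $g$. So $f^*$ is a copula density, and the marginals of $|f^*-1|$ are bounded by $Ck_0^{-2}$.

As $k_0\to\infty$, (12) gives $\|f^*\|_r\le1+o(1)$. For $0<t<\infty$, (13) gives $\|1/f^*\|_t\le1+o(1)$. The same holds for $t=\infty$, because then $\varphi=1$. Thus $F^*\in\mathcal F$ for a sufficiently large $k_0$.

Given a small $s$, take the smallest $k$ with $(1+1/k)s_k\le s$. Then $k\sim\lambda^3$ and
$$s_k/s\ge1-(1/3+o(1))k^{-2/3}\ge1-\lambda^{-2}.$$
Enlarge each box (11) continuously until its mass is $s$. Finally, $Mm^d\ge s^{-\kappa}\lambda^{-C}$ by (9). □

PROOF OF THEOREM 1(b). Two different sets $U_{a,\mathbf u}$ have a symmetric difference of mass at least $2(1-\lambda^{-2})s/d$. Also, $F^*(R_{a,\mathbf u}\setminus U_{a,\mathbf u})\le s\lambda^{-2}$. So for small $s$, any two of the $Mm^d$ boxes $R_{a,\mathbf u}$ have a symmetric difference of mass greater than $s/d$. No set is within $s/(2d)$ of two of them. □

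PROOF OF COROLLARY 1. Let $\nu_n(B)$ be the number of $X_1,\dots,X_n$ in $B$. For each $c>0$ there is $C'=C'(c,d)$ such that, for $2\le n\le N$ and with probability at least $1-N^{-c}$, all open or closed boxes $B$ satisfy
$$\nu_n(B)\le C'(nF(B)+\log N),\qquad nF(B)\le C'(\nu_n(B)+\log N).\tag{14}$$
For the at most $(n+1)^{2d}$ boxes with vertices in $n^{-1}\mathbf Z^d$, this follows from the Chernoff bounds and a union bound. Any other box lies between two such boxes, the inner one possibly empty, whose masses differ by at most $2d/n$.

Each face of a box in $\mathcal M_{n,k}$ either lies on the boundary of the cube or has a location in its relative interior. So $\#\mathcal M_{n,k}\le(n+1)^{2d}$, and it suffices to prove the upper bound on the event (14) with $N=n$ and $c=2d$. On this event, each $B\in\mathcal M_{n,k}$ has mass at most $s_0:=C'(k+\log n)/n$. We may assume that $(2d+1)s_0\le1/2$, as otherwise the trivial bound suffices.

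Enlarge the closure of $B$ to a box $B_1$ of mass $s_0$. Push out the faces of $B_1$ one at a time, stopping when a face has gained mass $s_0$ or has reached the boundary. The resulting box $B_2$ has mass between $s_0$ and $(2d+1)s_0$. Apply Theorem 1(a) at a bounded number of scales, with $\varepsilon=1/(2d+2)$. This gives a fixed family of at most $Cs_0^{-\kappa}(\log(2/s_0))^C$ boxes, which contains some $B_3\subset B_2$ with $F(B_2\setminus B_3)<s_0$.

If a face gained mass $s_0$, then the corresponding face of $B_3$ must lie beyond that of $B_1$. Move the other faces of $B_3$ to the boundary of the cube. This yields a box $B_4$ with $B_1\subset B_4\subset B_2$, taken from a fixed family that is at most $4^d$ times larger. By (14), $B_4$ contains at most $C(k+\log n)$ locations. So it contains the closures of at most $(C(k+\log n))^{2d}$ members of $\mathcal M_{n,k}$. The upper bound follows.

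For the lower bound, apply Lemma 2 with $s=1/n$. For each $R_{a,\mathbf u}$ and large $n$, the probability that this box is empty and (14) holds is at least $1/4$. Its interior then lies in a member of $\mathcal M_{n,0}$. By (14), such a member has mass at most $C'(\log n)/n$. It therefore contains at most $C\log n$ of the sets $S_{a,j,u}$, and hence the interiors of at most $(C\log n)^d$ of the boxes $R_{a,\mathbf u}$. Thus $\mathbb E\,\#\mathcal M_{n,0}\ge\frac14Mm^d(C\log n)^{-d}$. □

PROOF OF THEOREM 2(a). Condition on the locations, and suppose that $p=q$. Since $\bar p$ is the maximum likelihood estimator under $H_0$,
$$T(W)\le n\,\mathrm{kl}(\hat p,p)+(N-n)\,\mathrm{kl}(\hat q,p).$$
The two terms are independent. By the Chernoff bound, each exceeds $x$ with probability at most $2e^{-x}$. So their sum is stochastically smaller than $\log4$ plus the sum of two independent standard exponential variables. This gives $\mathbb P(T(W)>c)\le4(1+c)e^{-c}$ for $c\ge0$. By (3), the level is at most $\sum_{\ell\ge1}\alpha/(\ell(\ell+1))=\alpha$.

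For the power, drop the index $N$ from the parameters and put
$$\lambda:=\log(1/s),\qquad\Lambda:=ND(s,p,q),\qquad\Gamma:=\Lambda-2\kappa\lambda\ge\varepsilon\lambda,\qquad\omega:=\min(\Lambda,\log N)^{1/2}.$$
Since $p-q\le\min(p,1-q)$, we have $Ns\ge\Lambda\to\infty$. Hence $\lambda\le\log N$, $\omega\ge\sqrt\lambda$ and $\omega\to\infty$. It follows that
$$\frac\Lambda\omega\le\frac\Gamma\omega+2\kappa\sqrt\lambda=o(\Gamma).\tag{15}$$

Choose $\ell$ and $v$ with $\omega\le2^\ell s<2\omega$ and $4\omega\le2^v<8\omega$. For large $N$ we have $1\le v\le\ell$, $2^\ell\le N$ and $2^v\le\log N$. With probability tending to 1, $R$ contains between 1 and $2^v$ of the first $2^\ell$ locations. Their bounding box $W\subset R$ then belongs to $\mathcal W_{\ell,v}$. Corollary 1, (2) and Markov's inequality give $\log\#\mathcal W_{\ell,v}\le\kappa\lambda+O_P(\log\Lambda)$. Since $\ell\le C\Lambda$, (3) yields
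$$c_{\ell,v}\le\kappa\lambda+O_P(\log\Lambda).\tag{16}$$

The part of $R$ beyond a given face of $W$ has mass greater than $x$ only if a fixed slab of mass $x$ contains none of the first $2^\ell$ locations. This has probability at most $\exp(-2^\ell x)$, so $F(R\setminus W)=O_P(s/\omega)$. The first $2^\ell$ locations avoid $R\setminus W$, and the others are independent of $W$. Thus $R\setminus W$ contains $O_P(Ns/\omega)$ locations. Since $Ns\ge\omega^2$, the window $W$ contains $n=Ns(1+O_P(1/\omega))$ locations.

Given the locations, $\hat p$ has mean $p$ and $\hat q$ has mean $q+(p-q)O_P(1/\omega)$. Both variances are at most
$$\frac{p(1-q)}{\min(n,N-n)}=(p-q)^2O_P(1/\Lambda).$$
So $\hat p-p$ and $\hat q-q$ are both $(p-q)O_P(1/\omega)$. On $[\hat q,\hat p]$, the second derivative of $\mathrm{kl}(\cdot,\bar p)$ is at least $1/(\hat p(1-\hat q))$. As in Walther (2010), Taylor's theorem gives, with probability tending to 1,
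$$T(W)\ge\frac{n(N-n)}N\,\frac{(\hat p-\hat q)^2}{2\hat p(1-\hat q)}=\frac\Lambda2\bigl(1+O_P(1/\omega)\bigr).$$
The last step uses $p-q\le\min(p,1-q)$ again. Since $\log\Lambda\le\sqrt\Lambda\le\Lambda/\omega$, (15) and (16) show that $T(W)-c_{\ell,v}\ge\Gamma/2-o_P(\Gamma)$. □

PROOF OF THEOREM 2(b). We use a truncated second moment, a standard device for such lower bounds; see, for example, Butucea and Ingster (2013). Take the sets of Lemma 2 for $s=s_N$, and write $p=(1+\Delta)/2$. Then $D=s(1-s)\Delta^2/(1+\Delta)$. Since $Ns\ge\lambda^2$, the equation $ND=(2\kappa-\varepsilon_N)\lambda$ has a solution $\Delta=O(\lambda^{-1/2})$ for large $N$, and
$$Ns\Delta^2=(2\kappa-\varepsilon_N)\lambda+O(\sqrt\lambda).\tag{17}$$

Let $\mathbb P_S$ be the model with success probability $p$ on the set $S$ and $1/2$ elsewhere. Its density with respect to the null model $\mathbb P_0$ is
$$\mathcal L_S:=\prod_{i:X_i\in S}\bigl(1+\Delta(2Y_i-1)\bigr).$$
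If $S\subset U$, then under $\mathbb P_U$ the variable $\log\mathcal L_S$ is a sum of $N$ i.i.d. terms. This sum has mean $NF^*(S)(\Delta^2/2+O(\Delta^4))$ and variance $O(NF^*(S)\Delta^2)$.

In particular, the Kullback–Leibler divergence of $\mathbb P_{R_{a,\mathbf u}}$ from $\mathbb P_{U_{a,\mathbf u}}$ is $O(Ns\Delta^2\lambda^{-2})=o(1)$, uniformly in $(a,\mathbf u)$. By Pinsker's inequality, it suffices to show that
$$\mathbb E_0|\bar{\mathcal L}-1|\to0,\qquad\text{where }\bar{\mathcal L}:=\frac1{Mm^d}\sum_{a,\mathbf u}\prod_{j=1}^d\mathcal L_{S_{a,j,u_j}}.\tag{18}$$
Indeed, the average power of $\phi_N$ over the boxes $R_{a,\mathbf u}$ is then at most $\alpha+o(1)$, and we take for $R_N$ a box where the power is smallest.

Put $\tau:=(Mm^d)^{1/d}/\lambda$, so that $\log\tau\ge\kappa\lambda/d-O(\log\lambda)$. Define $\tilde{\mathcal L}\le\bar{\mathcal L}$ by replacing each factor $\mathcal L_S$ by $\mathcal L_S1(\mathcal L_S\le\tau)$. By (17), under $\mathbb P_{U_{a,\mathbf u}}$ each $\log\mathcal L_{S_{a,j,u_j}}$ has mean at most $(\kappa-\varepsilon_N/2)\lambda/d+O(\sqrt\lambda)$ and variance $O(\lambda)$. Since $\varepsilon_N\sqrt\lambda\to\infty$, Chebyshev's inequality gives
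$$\mathbb E_0\tilde{\mathcal L}=\frac1{Mm^d}\sum_{a,\mathbf u}\mathbb P_{U_{a,\mathbf u}}\Bigl(\max_j\mathcal L_{S_{a,j,u_j}}\le\tau\Bigr)\to1.$$

Under $\mathbb P_0$ and given the locations, the truncated factors of different sets are independent. Each has mean at most 1 and second moment at most $\tau$. Two independent uniform indices $(a,\mathbf u)$ share exactly $j\ge1$ sets with probability at most $\binom djM^{-1}m^{-j}$. Therefore
$$\mathbb E_0\tilde{\mathcal L}^2\le1+\sum_{j=1}^d\binom dj\frac{\tau^j}{Mm^j}=1+\sum_{j=1}^d\binom dj\frac{M^{j/d-1}}{\lambda^j}\le(1+1/\lambda)^d\to1.$$
So $\mathbb E_0|\tilde{\mathcal L}-1|\to0$. Since $\mathbb E_0|\bar{\mathcal L}-\tilde{\mathcal L}|=1-\mathbb E_0\tilde{\mathcal L}\to0$, (18) follows. □

PROOF OF PROPOSITION 1. Every $B'\in\mathcal M_{2n,k}$ is $(n,k)$-sparse, so it lies in some $B\in\mathcal M_{n,k}$. If a face of $B'$ is not on the corresponding face of $B$, then its relative interior lies in $B$ and, by maximality, contains one of $X_1,\dots,X_{2n}$. Thus $B'$ is among the at most $(\nu_{2n}(B)+1)^{2d}$ candidates formed from $B$.

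A candidate belongs to $\mathcal M_{2n,k}$ exactly when its count is at most $k$ and, for each face not on the boundary of the cube, adding the relative interior of that face raises the count above $k$. This is checked with $2d+1$ range queries. So the algorithm is correct, and it never takes more than $O(N^{c_0})$ steps, where $c_0$ depends only on $d$.

Apply (14) with $c=c_0+1$ to all powers of two $n\le N$. The event that it fails contributes $O(1)$ to the expected time. Otherwise, $\nu_{2n}(B)\le C\log N$ for all $B\in\mathcal M_{n,k}$ and $k\le\log N$. Each such $B$ then accounts for $O(\log^CN)$ steps, including the removal of duplicates by sorting and the evaluation of its windows. There are $O(\log^2N)$ pairs $(n,k)$, and the range trees take $O(N\log^{d+1}N)$ steps. Corollary 1 completes the proof. □
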